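\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\jump}[1]{\left[#1\right]}

\title{A short proof of the exponential turnpike property for gas flow in two pipes coupled by a compressor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the optimal nodal control of isothermal gas flow in two pipes joined by a compressor, near a subsonic steady state with nonnegative compressor power. Gugat, Herty, Schuster and Zhou showed that, for small $H^2$ data and controls, optimal states approach the steady state exponentially fast, uniformly in the time horizon.

We give a shorter proof in the same framework, taking only the well-posedness of the system as given. It rests on two explicit identities in the physical variables and on one comparison control. Unlike the Lyapunov estimates in the original proof, it does not require the pipes to be short. It also gives the exponential decay of the optimal controls.
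\end{abstract}

\section{Introduction}

An optimal control problem has the exponential turnpike property if, on long time horizons, its solutions are exponentially close to a steady state outside short transient phases. We refer to \cite{TZ} for a survey, to \cite{PZ} for linear evolution equations, and to \cite{Yang} for the boundary control of linear hyperbolic systems.

Gugat, Herty, Schuster and Zhou \cite[Theorem 4.1]{GHSZ} recently obtained this property for a quasilinear hyperbolic system. They consider small $H^2$-solutions of the isothermal Euler equations with friction on two pipes coupled by a compressor, a model studied earlier in \cite{GH}. Their proof has three parts. First, an $H^2$-Lyapunov estimate in Riemann invariants is quoted from \cite{GLTW}, and its boundary terms are controlled by a choice of eight weights. Both steps are stated for sufficiently short pipes \cite[Lemmas 3.1 and 3.2]{GHSZ}. Second, a comparison control gives a cheap control property. The initial data are reduced further to keep this control feasible. Third, the decay follows from a growth bound and an induction over time intervals, as in \cite{HZ}; see also \cite{EGPZ}.

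In this paper, we keep that outline and simplify each part.
\begin{itemize}
\item[(1)] We use density and mass flux as variables. The acoustic energy, weighted by the stationary density, is then dissipated by the friction, at the outer ends and at the compressor. One cross term turns it into a strict Lyapunov functional, without a smallness condition on the lengths.
\item[(2)] We modify a component of the optimal control only if this lowers its norm. The comparison control is then automatically feasible.
\item[(3)] We add the remaining cost to the Lyapunov functional. The sum satisfies $V'\leq-\gamma V$, which replaces the growth bound and the induction.
\end{itemize}
The result is Theorem \ref{thm:main}. It contains \cite[Theorem 4.1]{GHSZ} and also bounds the optimal controls. It applies to small $H^2$-solutions near any subsonic steady state with nonnegative compressor power. The only input that we do not prove is the well-posedness needed to define the problem (Assumption \ref{ass}), which is the same as in \cite{GHSZ}.

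Several ingredients have well-known origins. Explicit quadratic Lyapunov functions for nonuniform steady flows in one pipe or channel, without a restriction on the length, are due to Bastin and Coron \cite{BC17} and to Hayat and Shang \cite{HS}. Our weighted energy is of this type, and we claim no novelty for a single pipe. The additional point here is a normalization that gives the energy flux a sign at the compressor. The cross term comes from the multiplier method for the wave equation, see e.g.\ \cite{KZ}. Comparison with a control that has the same value and slope and then returns to the stationary value is taken from \cite{GHSZ}. Adding a storage function to the optimal cost is a familiar device in model predictive control \cite{GMTT}.

Section \ref{sec:2} introduces the problem and the equations for the deviation from the steady state. Section \ref{sec:3} contains the Lyapunov estimate and the cheap control property. The turnpike theorem is stated and proved in Section \ref{sec:4}, and Section \ref{sec:5} concludes.

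\section{The optimal control problem}\label{sec:2}

This section recalls the setting of \cite{GHSZ}. We place the compressor at $x=0$, so that the pipes occupy
\[
\Omega=(-L_1,0)\cup(0,L_2).
\]
Derivatives are taken on each pipe separately. We write $\jump{g}=g(0+)-g(0-)$ for the jump at the compressor. The norm of $H^2(\Omega)$ is denoted by $\|\cdot\|$; its square is the sum of the squared $H^2$-norms on the two pipes.

\subsection{The model and the node conditions}

Let $\rho>0$ be the density, $q$ the mass flux and $a$ the speed of sound. Put
\[
v=q/\rho,\qquad b=a^2-v^2,\qquad \theta=f_g/(2D),
\]
with friction factor $f_g$ and pipe diameter $D$. In the subsonic regime $0<v<a$, the isothermal Euler equations read
\begin{equation}\label{euler}
\rho_t+q_x=0,\qquad q_t+b\rho_x+2vq_x=-\theta\rho v^2 .
\end{equation}
Their Riemann invariants are $R_\pm=-v\mp a\ln\rho$. The control $u=(u_0,u_1,u_2)$ enters through
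\begin{equation}\label{node}
\begin{gathered}
\jump{q}=0,\qquad
u_0(t)=q(0,t)\left(\Big(\frac{\rho(0+,t)}{\rho(0-,t)}\Big)^{\kappa}-1\right),\\[1mm]
u_1(t)=R_+(-L_1,t),\qquad u_2(t)=R_-(L_2,t),
\end{gathered}
\end{equation}
where $\kappa>0$ is a constant and $u_0$ is the compressor power.

\subsection{Steady states}

As in \cite[Section 2.3]{GHSZ}, fix a stationary solution $(\bar\rho,\bar q,\bar u)$ of \eqref{euler}--\eqref{node} with $0<\bar v<a$ on both closed pipes and with $\bar u_0\geq0$. A bar always refers to this state. The flux $\bar q=\bar\rho\bar v$ is a positive constant, $\bar\rho$ is smooth on each pipe, and
\begin{equation}\label{steady}
\bar b\bar\rho'=-\theta\bar\rho\bar v^2,\qquad
\bar v'=-\bar v\bar\rho'/\bar\rho\geq0,\qquad
\bar\rho(0+)\geq\bar\rho(0-).
\end{equation}
All constants below, including those in $O(\cdot)$, depend only on the steady state and on $a,\theta,\kappa,L_1,L_2$. In particular, they are independent of the time horizon $T$. We write $g\asymp\tilde g$ if $g=O(\tilde g)$ and $\tilde g=O(g)$.

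\subsection{The nonstationary system}

The deviation from the steady state is $r=(R_+-\bar R_+,R_--\bar R_-)$. Fix $\delta_0\in(0,1]$ such that $|r|\leq\delta_0$ confines $(\rho,q)$ to a compact subset of the subsonic region. Let $0<\delta\leq\delta_0$. Until $\delta$ is fixed in Lemma \ref{lem:lyap}, constants are also independent of $\delta$.

\begin{definition}\label{def:traj}
A $\delta$-trajectory on $[0,T]$ is a solution $(u,r)$ of \eqref{euler}--\eqref{node} with
\[
r\in\bigcap_{k=0}^2C^k([0,T];H^{2-k}(\Omega)),\qquad |r|\leq\delta,\quad |r_x|\leq\delta,
\]
such that $u$ and the traces of $r$ at the four pipe ends belong to $H^2(0,T)$.
\end{definition}

For a $\delta$-trajectory and $k=0,1,2$, set
\[
y_k=(\sigma_k,j_k)=\partial_t^k(\rho-\bar\rho,\;q-\bar q).
\]
We measure the state, its traces and the control by
\[
Y^2=\sum_{k=0}^2|y_k|^2,\qquad
B^2=\sum_{x\in\{-L_1,0-,0+,L_2\}}Y(x,t)^2,\qquad
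U=\sum_{k=0}^2|\partial_t^k(u-\bar u)|^2 .
\]
Up to small errors, the three pairs $y_k$ solve the same linear problem.

\begin{lemma}\label{lem:lin}
For every $\delta$-trajectory,
\begin{equation}\label{equiv}
Y\asymp|r|+|r_x|+|r_{xx}|,\qquad |u(t)-\bar u|+|u'(t)|\leq C\|r(\cdot,t)\| .
\end{equation}
Each pair $(\sigma,j)=(\sigma_k,j_k)$ satisfies
\begin{equation}\label{lin}
\sigma_t+j_x=0,\qquad j_t+b\sigma_x+2vj_x=s
\end{equation}
in the sense of distributions, with a source $s=s_k$ of the form
\begin{equation}\label{source}
s=-\frac{(\bar\rho\bar b)'}{\bar\rho}\,\sigma-2(\theta\bar v+\bar v')\,j+O(\delta Y).
\end{equation}
With $Z=\sqrt U+\delta B$ and $\nu=\bar u_0/(\kappa\bar q(\bar q+\bar u_0))\geq0$, it also satisfies
\begin{gather}
j+(a-v)\sigma=O(Z)\ \text{ at }-L_1,\qquad
j-(a+v)\sigma=O(Z)\ \text{ at }L_2,\label{linout}\\
\jump{j}=0,\qquad \jump{\sigma/\bar\rho}=-\nu j+O(Z)\ \text{ at }0.\label{linnode}
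\end{gather}
\end{lemma}

\begin{proof}
By \eqref{euler}, the function $y=y_0$ solves
\begin{equation}\label{system}
y_t+Ay_x=F(x,y),\qquad
A=\begin{pmatrix}0&1\\ b&2v\end{pmatrix},\qquad
F=\begin{pmatrix}0\\-\theta\rho v^2-b\bar\rho'\end{pmatrix},
\end{equation}
and $F(x,0)=0$. The variables $r$ and $y$ are related by a smooth $x$-dependent diffeomorphism that fixes $0$. Hence $y$, $y_x$ and $y_1$ are $O(\delta)$, and $|r|+|r_x|+|r_{xx}|\asymp|y|+|y_x|+|y_{xx}|$.

Differentiation in time gives $(\partial_t+A\partial_x)y_k=g_k$, where $g_0=F$ and
\[
g_1=F_yy_1-A_ty_x,\qquad
g_2=F_yy_2+F_{yy}(y_1,y_1)-2A_t\partial_xy_1-A_{tt}y_x .
\]
Here $A_t=O(\delta)$ and $A_{tt}=O(Y)$ are total derivatives. From \eqref{system} and its first derivatives we read off
\begin{gather*}
y_1=-Ay_x+O(|y|),\qquad \partial_xy_1=-Ay_{xx}+O(|y|+|y_x|),\\
y_2=-A\partial_xy_1+O(|y|+|y_x|).
\end{gather*}
Since $\det A=-b$ is bounded away from zero, this proves the first part of \eqref{equiv}. It also shows that $y_x$ and $\partial_xy_1$ are $O(Y)$. Therefore
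\[
g_k=F_y(x,0)y_k+O(\delta Y),\qquad k=0,1,2,
\]
and the first component of $g_k$ vanishes. At the steady state, the differential of $v$ is $(j-\bar v\sigma)/\bar\rho$. So the second component of $F_y(x,0)(\sigma,j)$ is
\[
-\theta(2\bar vj-\bar v^2\sigma)+\frac{2\bar v\bar\rho'}{\bar\rho}(j-\bar v\sigma)
=(\theta\bar v^2+2\bar v\bar v')\sigma-2(\theta\bar v+\bar v')j .
\]
By \eqref{steady}, $\theta\bar v^2+2\bar v\bar v'=-(\bar\rho\bar b)'/\bar\rho$. This proves \eqref{lin}--\eqref{source}.

By \eqref{node}, we have $\jump{j}=0$ and $u-\bar u=G(z)$, where $z(t)$ collects the four traces of $y$ and $G$ is smooth with $G(0)=0$. The second part of \eqref{equiv} follows from the embedding $H^2\subset C^1$ on each pipe. Since $z$ and $z'$ are $O(\delta)$, the chain rule gives
\[
G'(0)\,\partial_t^kz=\partial_t^k(u-\bar u)+O(\delta B)=O(Z),\qquad k=0,1,2.
\]
The differentials of $R_\pm$ and of $u_0$ at the steady state are
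\[
-\frac{j-\bar v\sigma\pm a\sigma}{\bar\rho}
\qquad\text{and}\qquad
\frac{\bar u_0}{\bar q}\,j+\kappa(\bar q+\bar u_0)\jump{\sigma/\bar\rho}.
\]
As $v-\bar v=O(\delta)$, we obtain \eqref{linout} and \eqref{linnode}.
\end{proof}

\subsection{Feasible controls and the objective function}

Let $T>0$, an initial deviation $r_0\in H^2(\Omega)$ and a bound $\epsilon(T)>0$ be given. The set $\mathcal U_T$ consists of all $u\in H^2(0,T)^3$ with
\begin{equation}\label{constraint}
\|u_i-\bar u_i\|_{H^2(0,T)}\leq\epsilon(T),\qquad i=0,1,2,
\end{equation}
that are $C^1$-compatible with $r_0$. Compatibility means that \eqref{node} and its first time derivative hold at $t=0$. It involves $u$ only through $u(0)$ and $u'(0)$. The problem $\mathcal P(T)$ is to minimize
\[
J_T(u)=\int_0^T\Big(\|r(\cdot,t)\|^2+U(t)\Big)\,dt
\]
over $\mathcal U_T$, where $r$ is the solution with control $u$ and $r(\cdot,0)=r_0$. It is posed under the following standing hypothesis.

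\begin{assumption}\label{ass}
Every $u\in\mathcal U_T$ generates a $\delta$-trajectory with $r(\cdot,0)=r_0$, and the solution is unique on each interval $[0,t_0]\subset[0,T]$.
\end{assumption}

For given $T$ and $\delta$, this holds when $\epsilon(T)$ is sufficiently small and the $H^2$-norm of $r_0$ on each pipe is at most $\epsilon(T)$. This is the standard semi-global existence and uniqueness theory \cite{BC16,Li}, which involves no uniformity in $T$. It is part of the definition of $\mathcal P(T)$ in \cite[Section 2.5, properties (1) and (2)]{GHSZ}, where the bound on $r$ and $r_x$ is written as $C_T\epsilon(T)$. Minimizers exist by \cite[Theorem 2.2]{GHSZ}. We do not use that result, since our estimates apply to every minimizer.

\section{The cheap control property}\label{sec:3}

The aim of this section is to bound the cost that an optimal solution incurs after any time $t_0$ by its state at $t_0$. We first prove a Lyapunov estimate for arbitrary controls and then apply it to a comparison control.

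\subsection{An explicit $H^2$-Lyapunov functional}

In this subsection, $\sum$ denotes the sum over $(\sigma,j,s)=(\sigma_k,j_k,s_k)$, $k=0,1,2$. Define an energy density, its flux and a cross term by
\[
\eta=\sum(b\sigma^2+j^2),\qquad h=2\sum j(b\sigma+vj),\qquad m=2\sum\sigma(j-v\sigma).
\]
Then $\eta\asymp Y^2$ and $m=O(\eta)$. For $\pm x>0$, let
\[
\omega(x)=\frac{\bar\rho(x)}{a^2\bar\rho(0\pm)^2-\bar q^2}>0,\qquad \varphi(x)=\pm e^{N|x|}.
\]
With constants $M,N>0$ to be chosen, our functional is
\[
\mathcal E(t)=\int_\Omega\big(M\omega\eta-\varphi m\big)\,dx .
\]

\begin{lemma}\label{lem:lyap}
There are positive constants $M,N,\delta,c_1,c_2,\mu,C_1$ such that, for every $T>0$ and every $\delta$-trajectory on $[0,T]$, the function $\mathcal E$ is absolutely continuous and
\begin{gather}
c_1\|r(\cdot,t)\|^2\leq\mathcal E(t)\leq c_2\|r(\cdot,t)\|^2,\label{Eequiv}\\
\mathcal E'(t)\leq-\mu\|r(\cdot,t)\|^2+C_1U(t)\quad\text{for a.e. }t.\label{Edecay}
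\end{gather}
\end{lemma}

\begin{proof}
The product rule and \eqref{lin} give
\begin{align}
(\bar\rho\eta)_t+(\bar\rho h)_x
&=\sum\Big(2\bar\rho js+2(\bar\rho b)_x\sigma j+2(\bar\rho v)_xj^2+\bar\rho b_t\sigma^2\Big),\label{id1}\\
m_t+\eta_x&=\sum\Big(2\sigma s+(b_x-2v_t)\sigma^2\Big).\label{id2}
\end{align}
We use these identities in integrated form, which is justified at the end of the proof. Write
\[
\eta_{\rm out}=\eta(-L_1)+\eta(L_2),\qquad
Q=\int_\Omega\eta\,dx+\eta(0-)+\eta(0+)+\eta_{\rm out}.
\]

\textbf{Estimate for the energy.}
The functions $v-\bar v$ and $b-\bar b$ and their first derivatives are $O(\delta)$, and $\bar\rho\bar v$ is constant. When we insert \eqref{source} into \eqref{id1}, the terms with $\sigma j$ cancel up to $O(\delta\eta)$. By \eqref{steady},
\[
(\bar\rho\eta)_t+(\bar\rho h)_x=-4\bar\rho(\theta\bar v+\bar v')\sum j^2+O(\delta\eta)\leq C\delta\eta .
\]
On each pipe, $\omega$ is a positive constant multiple of $\bar\rho$. Hence
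\[
\frac{d}{dt}\int_\Omega\omega\eta\,dx\leq(\omega h)(-L_1)-(\omega h)(L_2)+\jump{\omega h}+C\delta Q .
\]
Since $b=(a-v)(a+v)$, the relations \eqref{linout} give $b\sigma+vj=-aj+O(Z)$ at $-L_1$ and $b\sigma+vj=aj+O(Z)$ at $L_2$. They also give $\eta\leq C\sum j^2+CZ^2$ at both points. Thus, for some $c_0>0$,
\[
(\omega h)(-L_1)-(\omega h)(L_2)\leq-c_0\,\eta_{\rm out}+C(BZ+Z^2).
\]
The weight $\omega$ is normalized so that $\omega\bar b=1/\bar\rho$ and $\omega\bar v=\bar q/(a^2\bar\rho^2-\bar q^2)$ at $0\pm$. Therefore \eqref{linnode} yields
\begin{equation}\label{sign}
\jump{\omega h}=2\left(-\nu+\jump{\frac{\bar q}{a^2\bar\rho^2-\bar q^2}}\right)\sum j^2+O(BZ)\leq CBZ,
\end{equation}
because $\nu\geq0$ and $\bar\rho(0+)\geq\bar\rho(0-)$. Finally, $BZ+Z^2\leq C(\delta B^2+U/\delta)$ by Young's inequality, and $B^2\leq CQ$. Altogether,
\begin{equation}\label{est1}
\frac{d}{dt}\int_\Omega\omega\eta\,dx\leq-c_0\,\eta_{\rm out}+C\delta Q+CU/\delta .
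\end{equation}

\textbf{Estimate for the cross term.}
By \eqref{source}, we can fix $N$, independently of $\delta$, such that the right-hand side of \eqref{id2} has modulus at most $(N-1)\eta$. Since $\varphi'=N|\varphi|$ and $|\varphi|\geq1$,
\[
-\varphi m_t\leq\varphi\eta_x+(N-1)|\varphi|\eta\leq(\varphi\eta)_x-\eta .
\]
We integrate over both pipes and use $\varphi(0\pm)=\pm1$. With $\Lambda=1+\max|\varphi|$, we get
\begin{equation}\label{est2}
-\frac{d}{dt}\int_\Omega\varphi m\,dx\leq-Q+\Lambda\,\eta_{\rm out}.
\end{equation}

\textbf{Choice of the constants.}
Fix $M$, independently of $\delta$, such that $Mc_0\geq\Lambda$ and $|\varphi m|\leq\frac12M\omega\eta$. Then \eqref{Eequiv} follows from \eqref{equiv}. Moreover, \eqref{est1} and \eqref{est2} give
\[
\mathcal E'\leq-(1-CM\delta)\,Q+CM\,U/\delta .
\]
Now fix $\delta\leq\delta_0$ with $CM\delta\leq\frac12$. Since $Q\geq\int_\Omega\eta\,dx\asymp\|r\|^2$, this proves \eqref{Edecay}.

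\textbf{Regularity.}
The identities \eqref{id1}--\eqref{id2} hold summand by summand for any $H^1$-solution of \eqref{lin}, because $b$ and $v$ are $C^1$. This covers $k=0,1$. For $k=2$, apply them to the difference quotient $\Delta_\tau y_1=(y_1(\cdot,t+\tau)-y_1(\cdot,t))/\tau$, which is in $H^1$. On $[0,T']$ with $T'<T$, as $\tau\downarrow0$,
\[
(\partial_t+A\partial_x)\Delta_\tau y_1
=\Delta_\tau g_1-(\Delta_\tau A)\,\partial_xy_1(\cdot,t+\tau)\longrightarrow g_2\quad\text{in }L^2 .
\]
Also $\Delta_\tau y_1\to y_2$ in $C([0,T'];L^2(\Omega))$, and the traces converge in $L^2(0,T')$. So both identities, multiplied by a smooth weight and integrated over a pipe and a time interval, pass to the limit. By continuity they hold up to $T$. This proves the absolute continuity of $\mathcal E$ and justifies the computations above.
\end{proof}

From now on, $\delta$ is the constant of Lemma \ref{lem:lyap}.

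\subsection{The comparison control}

For an optimal solution $(u,r)$ of $\mathcal P(T)$, denote the remaining cost by
\[
W(t_0)=\int_{t_0}^T\Big(\|r(\cdot,t)\|^2+U(t)\Big)\,dt .
\]

\begin{lemma}[Cheap control]\label{lem:cheap}
There is a constant $C_0$ such that, under Assumption \ref{ass}, every optimal solution of $\mathcal P(T)$ satisfies
\[
W(t_0)\leq C_0\|r(\cdot,t_0)\|^2,\qquad 0\leq t_0\leq T.
\]
\end{lemma}

\begin{proof}
We may assume $t_0<T$. Fix, once and for all, a function $\chi\in C_c^\infty(\mathbb R)$ that equals $1$ near $0$. For $t\geq t_0$, put
\[
\tilde u(t)=\bar u+\chi(t-t_0)\big(u(t_0)-\bar u+(t-t_0)u'(t_0)\big).
\]
By \eqref{equiv}, $\|\tilde u-\bar u\|_{H^2(t_0,T)}\leq C\|r(\cdot,t_0)\|$.

For $i=0,1,2$, let $\hat u_i=u_i$ on $[0,t_0]$. On $[t_0,T]$, let $\hat u_i$ be whichever of $u_i$ and $\tilde u_i$ is closer to $\bar u_i$ in $H^2(t_0,T)$. Both candidates have the same value and slope at $t_0$. Hence $\hat u\in H^2(0,T)^3$, and $\hat u$ is compatible with $r_0$. None of the norms in \eqref{constraint} has increased, so $\hat u\in\mathcal U_T$.

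Let hats denote the quantities that belong to $\hat u$. Then $\hat r=r$ on $[0,t_0]$ by uniqueness, and by construction
\[
\int_{t_0}^T\hat U\,dt\leq C\|r(\cdot,t_0)\|^2 .
\]
Integrating \eqref{Edecay} along $(\hat u,\hat r)$ and using \eqref{Eequiv}, we find
\[
\mu\int_{t_0}^T\|\hat r(\cdot,t)\|^2dt\leq\hat{\mathcal E}(t_0)+C_1\int_{t_0}^T\hat U\,dt\leq C\|r(\cdot,t_0)\|^2 .
\]
Thus $\hat W(t_0)\leq C_0\|r(\cdot,t_0)\|^2$. The costs of $u$ and $\hat u$ agree on $[0,t_0]$, so optimality gives $W(t_0)\leq\hat W(t_0)$.
\end{proof}

\section{The exponential turnpike property}\label{sec:4}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $L_1,L_2>0$, and let a steady state with $0<\bar v<a$ on both closed pipes and $\bar u_0\geq0$ be given. There are constants $\delta,K,\gamma>0$, independent of $T$ and $r_0$, with the following property. If $T>0$ and if $\epsilon(T)$ and $r_0$ are so small that Assumption \ref{ass} holds with this $\delta$, then every optimal solution of $\mathcal P(T)$ satisfies
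\begin{equation}\label{turnpike}
\|r(\cdot,t)\|^2+\sum_{i=0}^2\|u_i-\bar u_i\|^2_{H^2(t,T)}\leq Ke^{-\gamma t}\|r_0\|^2,
\qquad 0\leq t\leq T.
\end{equation}
\end{theorem}

\begin{proof}
Let $V=\mathcal E+C_1W$ and $C_2=c_2+C_0C_1$. By \eqref{Eequiv} and Lemma \ref{lem:cheap}, we have $V(t)\leq C_2\|r(\cdot,t)\|^2$. Since $W'\leq-U$, the estimate \eqref{Edecay} gives
\[
V'\leq-\mu\|r\|^2\leq-\gamma V,\qquad \gamma=\mu/C_2 .
\]
Hence
\[
c_1\|r(\cdot,t)\|^2+C_1W(t)\leq V(t)\leq e^{-\gamma t}V(0)\leq C_2e^{-\gamma t}\|r_0\|^2 .
\]
This implies \eqref{turnpike} with $K=C_2/\min\{c_1,C_1\}$.
\end{proof}

For $L_1=L_2$, the bound on the first term in \eqref{turnpike} is \cite[Theorem 4.1]{GHSZ}.

\section{Conclusions}\label{sec:5}

For small $H^2$-solutions on two pipes coupled by a compressor, the exponential turnpike property follows from the identities \eqref{id1}--\eqref{id2}, the sign \eqref{sign} of the energy flux at the compressor, and one comparison control. The pipes may have any lengths for which the subsonic steady state with $\bar u_0\geq0$ exists; the lengths affect only the constants and the admissible size of the data. The same estimate gives the exponential convergence of the optimal controls, in agreement with the numerical observations in \cite[Section 5]{GHSZ}.

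\end{document}
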